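# Spurious edges of sample Fréchet means in the space of phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the Fréchet mean of a distribution of phylogenetic trees is unresolved, the mean of a sample may contain edges that the true mean lacks. We study these edges for any fixed number of leaves and any stratum, assuming a finite second moment. For a distribution with full support, the spurious edges form blocks indexed by a rooted forest. An edge of the $k$th generation, when present, has length of order $n^{-k/2}$. Its rescaled length converges in distribution to a multiple of a product of $k$ positive parts of jointly Gaussian variables. We use this structure to prove that Felsenstein's bootstrap support gives an asymptotically valid test for an edge of the Fréchet mean, uniformly over Wasserstein-compact sets of fully supported distributions. With no assumption on the support, we show that if the true mean has co-dimension $c$, then the sample mean is eventually confined to at most $3^c$ topologies, of which at most $2^c$ are binary.

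## 1 Introduction

A collection of phylogenetic trees is often summarised by a single tree, and the first question asked of the summary is which of its edges can be believed. In the space $\boldsymbol T_N$ of rooted trees with $N$ leaves, constructed by Billera, Holmes and Vogtmann [4], a natural summary is the Fréchet mean. For a probability measure $\nu$, this is the minimiser $m(\nu)$ of

$$F_\nu(x)=\frac12\int d(x,y)^2\,d\nu(y).$$

Throughout, $N$ is fixed and all measures have finite second moment. Since $\boldsymbol T_N$ is a complete $CAT(0)$ space, $m(\nu)$ exists, is unique and is continuous in $\nu$ for the Wasserstein metric $W_2$ (cf. [17]). We write $\mu_n$ for the empirical measure of $n$ *iid* trees with law $\mu$, and $\hat\xi_n=m(\mu_n)$. An edge is *spurious* if it is absent from $m(\mu)$.

The main results of this paper concern measures with full support. For these, the spurious edges of $\hat\xi_n$ eventually all belong to one deterministic tree. They are grouped into blocks $B_p$, indexed by the vertices $p$ of a rooted forest. For an edge $e\in B_p$, with $p$ in the $k$th generation, we prove (Theorem 5.2) that

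$$n^{k/2}\,(\hat\xi_n)_e\ \xrightarrow{d}\ u_{p,e}\prod_{q\preceq p}\frac{\max\{Z_q,0\}}{\kappa_q}. \tag{1.1}$$

The product runs over $p$ and its ancestors, $Z$ is a non-degenerate centred Gaussian vector, and $u_{p,e}$ and $\kappa_q$ are positive constants that we identify. Every exponent $k=1,\dots,N-2$ occurs, even for measures with a positive density.

We then consider Felsenstein's bootstrap support [6], the proportion of resampled means that contain a given edge. We show that a spurious edge receives support at least $1-\alpha$ with asymptotic probability at most $\alpha$ (Theorem 6.1). This holds in all strata, uniformly over $W_2$-compact sets of fully supported measures. Simultaneous control of all spurious edges costs only a factor equal to the number of unresolved vertices of the true mean. At the star tree there is therefore no cost, although there are exponentially many candidate edges.

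For an arbitrary measure whose mean has co-dimension $c$, we prove that the sample mean eventually visits at most $2^c$ binary topologies (Theorem 3.2). This bound is sharp, whereas the true mean can have as many as $(2c+1)!!$ binary refinements.

Our starting point is the paper [2] of Barden, Le and Owen on $\boldsymbol T_4$, which followed the study of open books in [8]. Their Theorem 4.4 shows that, in co-dimension one, the sample mean eventually avoids at least one of the three adjacent quadrants. Theorem 3.2 is the general form of this fact. Their Theorem 5.2 treats the cone point through a set $\Theta_{ij}$ of critical directions in each quadrant. It covers the cases where that set is empty and where it meets the open quadrant. The remaining case, where the critical directions lie on the axes, is the first in which (1.1) can have two factors. The second constant $\kappa_q$ is then an integral over their umbral set.

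Central limit theorems were later obtained for general $N$ in [3] and [1], and for smoothly stratified spaces in [11], under regularity hypotheses on the measure. These theorems use the normalisation $\sqrt n$, under which every edge with $k\geqslant2$ in (1.1) disappears. Such an edge is nevertheless present in the sample mean with positive limiting probability. We do not revisit the $\sqrt n$-fluctuations of the edges of $m(\mu)$ itself, for which we refer to those papers.

On the statistical side, Willis [20] constructs confidence sets using the log map. Lammers, Nye and Huckemann [10] give tests for edges based on a sufficient condition involving directional derivatives. Jaffe [9] uses embedded random walks to study the time at which the sample mean sticks to a co-dimension one stratum. The interpretation of bootstrap support through the shape of the boundaries between topologies is due to Efron, Halloran and Holmes [5] (see also [7]). Susko [18] showed that, for maximum likelihood trees, support is not first-order correct. Our forest is non-empty only for partly sticky measures. These are the measures at which edges appear and disappear, so they determine the level of a test.

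The paper is organised as follows. Section 2 expands the Fréchet function near a stratum. Section 3 bounds the number of topologies for a general measure. Section 4 constructs the forest of a fully supported measure, Section 5 proves (1.1), and Section 6 treats the bootstrap. The Appendix contains the combinatorial facts about trees that we use.

## 2 The Fréchet function near a stratum of $\boldsymbol T_N$

Let $S$ be the set of *splits*, the partitions of $\{0,\dots,N\}$ into two parts of size at least two. We write $e\sim s$, and say that $e$ and $s$ *cross*, if each part of $e$ meets each part of $s$. For $A\subseteq S$, let $\Gamma(A)$ be the set of splits crossing some member of $A$. A *topology* is a set of splits no two of which cross. It is *binary* if it has $N-2$ members.

A point of $\boldsymbol T_N$ is a vector $x\in[0,\infty)^S$ whose support $E(x)$ is a topology. We write $|x|$ for its Euclidean norm, $x^\circ=x/|x|$, and $x_A$ for the vector obtained by setting the coordinates outside $A$ to zero. The unit vector on the $s$-axis is $\mathbf 1_s$. For $C\subseteq S$ and a topology $B\subseteq C$, put

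$$\boldsymbol T(C)=\{x\in\boldsymbol T_N: E(x)\subseteq C\},\qquad C/B=C\setminus(B\cup\Gamma(B)).$$

The *polytomies* of a topology $D$ are the connected components of the graph $(S/D,\sim)$. They correspond to the vertices of degree at least four of the tree $D$ (see the Appendix). Splits in different components do not cross, so

$$\text{if } p \text{ is a polytomy of } D \text{ and } D'\supseteq D \text{ is a topology, then } p \text{ is a polytomy of } D'\setminus p. \tag{2.1}$$

We use the following description of geodesics ([14]; [12], Theorem 1.2 and Lemma 1.4). Take ordered partitions $(A_1,\dots,A_k)$ of $E(x)\cap\Gamma(E(y))$ and $(A'_1,\dots,A'_k)$ of $E(y)\cap\Gamma(E(x))$ into non-empty sets. Call the pair *proper* if no member of $A_i$ crosses a member of $A'_j$ for $i>j$, and the times

$$t_i=|x_{A_i}|/(|x_{A_i}|+|y_{A'_i}|)$$

are strictly increasing. A proper pair determines a path from $x$ to $y$. The coordinates in $A_i$ decrease linearly to zero on $[0,t_i]$, those in $A'_i$ increase linearly from zero on $[t_i,1]$, and all others are interpolated linearly. The squared length of this path is

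$$|x-y|^2+2\sum_i|x_{A_i}|\,|y_{A'_i}|, \tag{2.2}$$

and the geodesic is one of these paths. In particular, $\boldsymbol T(C)$ is convex.

We need a form of (2.2) that does not refer to the partitions. An *allocation* of $y$ is an array $\pi_{es}\geqslant0$, vanishing unless $e\sim s$, with $\sum_e\pi_{es}\leqslant y_s^2$ for each $s$. Put

$$g_e(\pi)=\Big(\sum_s\pi_{es}\Big)^{1/2},\qquad h(x,y)=\max_\pi\ \sum_e x_e\,g_e(\pi).$$

Allocations are essentially the flows used in [14] and [12]. As a function of $x$, $h$ is an instance of the convex relaxations of submodular functions studied in [13].

**Lemma 2.1.** *Let $x,y\in\boldsymbol T_N$. Let $e$ range over $E(x)$ and $s$ over $E(y)\cap\Gamma(E(x))$.*

*(a) There are an optimal allocation $\pi$, supported on these indices, and numbers $\ell_e=\ell_e(x,y)\geqslant0$ and $a_s=a_s(x,y)>0$ such that $g_e(\pi)=\ell_ex_e$ and $\sum_e\pi_{es}=y_s^2$. If $e\sim s$, then $\ell_e\geqslant a_s$, with equality when $\pi_{es}>0$, and*

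$$y_s/|x|\leqslant a_s\leqslant |y|/x_e. \tag{2.3}$$

*(b) If $\ell'_e\geqslant0$ and $a'_s>0$ satisfy $\ell'_e\geqslant a'_s$ whenever $e\sim s$, then*

$$h(x,y)\leqslant\frac12\sum_e\ell'_ex_e^2+\frac12\sum_s y_s^2/a'_s,$$

*with equality for the numbers in (a).*

*(c) $d(x,y)^2=|x-y|^2+2h(x,y)$.*

*(d) $h(x,y)$ is a convex differentiable function of $y_s>0$, with derivative $y_s/a_s$.*

*Proof.* (a) An optimal $\pi$ exists by compactness, and its entries outside the stated indices may be discarded. Each $s$ allocates all of $y_s^2$, since any remainder could be used to increase the objective. If $e$ crosses some $s$, then $g_e>0$. Otherwise, transferring a mass $t$ to $e$ would gain $x_e\sqrt t$ and lose $O(t)$.

Put $\ell_e=g_e/x_e$ and $a_s=\min_{e\sim s}\ell_e$. The derivative of the objective in $\pi_{es}$ is $1/(2\ell_e)$, so $\pi_{es}>0$ only if $\ell_e=a_s$. Hence $y_s^2\leqslant\sum_{e:\pi_{es}>0}g_e^2\leqslant a_s^2|x|^2$. Also $a_s\leqslant g_e/x_e\leqslant|y|/x_e$ for $e\sim s$.

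(b) Sum the inequalities $x_eg_e\leqslant\frac12\ell'_ex_e^2+\frac12g_e^2/\ell'_e$ over those $e$ with $g_e>0$, and use $\pi_{es}/\ell'_e\leqslant\pi_{es}/a'_s$. For the numbers in (a), every step is an equality.

(c) Given a proper pair, let $\ell'_e$ and $a'_s$ equal $|y_{A'_i}|/|x_{A_i}|$ for $e\in A_i$ and $s\in A'_i$, and let $\ell'_e=0$ for the remaining $e$. Then (b) gives $h(x,y)\leqslant\sum_i|x_{A_i}||y_{A'_i}|$.

Conversely, for each positive value $t$ of $\ell$, consider $A=\{e:\ell_e=t\}$ and $A'=\{s:a_s=t\}$. By (a), $|y_{A'}|=t|x_A|$, and these sets, listed by decreasing $t$, form a proper pair. For this pair, $\sum_i|x_{A_i}||y_{A'_i}|=\sum_e\ell_ex_e^2=h(x,y)$. Now apply (2.2).

(d) By (c), $h$ is symmetric, so it is a maximum of affine functions of $y_s$. By (b), it has at each point a smooth majorant that touches it there with derivative $y_s/a_s$. □

Define $\langle x,y\rangle=x\cdot y-h(x,y)$, so that $d(x,y)^2=|x|^2+|y|^2-2\langle x,y\rangle$. This pairing is symmetric and positively homogeneous in each variable. It has three further properties.

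* Since $|g(\pi)|\leqslant|y|$, we have $|\langle x,y\rangle-\langle x',y\rangle|\leqslant2|y|\,|x-x'|$.
* It is concave along geodesics in $x$, because $-\langle x,y\rangle=\lim_{t\to\infty}\{d(x,ty)^2-t^2|y|^2\}/(2t)$.
* Deleting from $y$ a split $s\notin E(x)$ does not decrease $\langle x,y\rangle$. By Lemma 2.1(d), it increases $\langle x,y\rangle$ strictly if $s\in E(y)\cap\Gamma(E(x))$. We call this *monotonicity*.

Now let $z\in\boldsymbol T_N$, $C=S/E(z)$ and $w\in\boldsymbol T(C)$. Define

$$R(z,w,y)=h(z+w,y)-h(z,y)-h(w,y_C),$$

so that

$$\langle z+w,y\rangle=\langle z,y\rangle+\langle w,y_C\rangle-R(z,w,y). \tag{2.4}$$

For $e\in E(w)$, put

$$b_e=\max\{a_s(z,y): s\in E(y)\cap\Gamma(E(z)),\ s\sim e\}.$$

Here and below, the maximum of an empty set is zero.

**Lemma 2.2.** *We have*

$$0\leqslant R(z,w,y)\leqslant\frac12\sum_{e\in E(w)}w_e^2\,\big(b_e-\ell_e(w,y_C)\big)_+ . \tag{2.5}$$

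*Suppose that $y\neq0$, that $A\subseteq E(w)\setminus\Gamma(E(y_C))$, and that $\theta=\sum_{e\in A}b_e^2w_e^2/\min_{s\in E(y)}y_s^2$ is at most one. Then*

$$R(z,w,y)\geqslant\frac{1-\theta}2\sum_{e\in A}b_ew_e^2. \tag{2.6}$$

*Proof.* Let $\pi$ and $\pi'$ be the allocations given by Lemma 2.1(a) for $(z,y)$ and $(w,y_C)$. They use disjoint sets of rows and of columns. Thus $\pi+\pi'$ is an allocation of $y$, and $R\geqslant0$.

For the upper bound, apply Lemma 2.1(b) to $(z+w,y)$. Use the numbers $\ell$ and $a$ of these two pairs, except that $\ell_e(w,y_C)$ is replaced by $\max\{\ell_e(w,y_C),b_e\}$. The definition of $b_e$ makes this choice admissible.

For (2.6), choose for each $e\in A$ with $b_e>0$ a split $s(e)$ attaining $b_e$. Put $c_s=\sum_{e:s(e)=s}b_e^2w_e^2\leqslant\theta y_s^2$. Multiply column $s$ of $\pi$ by $1-c_s/y_s^2$, and allocate $b_e^2w_e^2$ from $s(e)$ to $e$. Since $\pi'$ gives nothing to $A$, the gain is $\sum_Ab_ew_e^2$.

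For $f\in E(z)$ with $g_f>0$, the quantity $g_f^2$ falls by $d_f=\sum_sc_s\pi_{fs}/y_s^2\leqslant\theta g_f^2$. So $z_fg_f$ falls by at most $d_f/\{\ell_f(1+\sqrt{1-\theta})\}$. Moreover,

$$\sum_fd_f/\ell_f=\sum_sc_s/a_s=\sum_Ab_ew_e^2.$$

The result follows from $1-1/(1+\sqrt{1-\theta})\geqslant(1-\theta)/2$. □

For any $C\subseteq S$ and $v\in\boldsymbol T(C)$, put

$$\varphi^\nu_C(v)=\int\langle v,y_C\rangle\,d\nu(y).$$

This is jointly continuous in $v$ and $\nu$. If $p$ is a component of $C$, then $\varphi^\nu_C=\varphi^\nu_p$ on $\boldsymbol T(p)$. For $C=S/E(z)$, equation (2.4) gives

$$F_\nu(z+w)-F_\nu(z)=\tfrac12|w|^2-\varphi^\nu_C(w)+\int R(z,w,y)\,d\nu(y). \tag{2.7}$$

We call $C$ *$\nu$-stable* if $\varphi^\nu_C\leqslant0$ on $\boldsymbol T(C)$. In that case, a non-zero $v\in\boldsymbol T(C)$ with $\varphi^\nu_C(v)=0$ is a *null vector* of $C$. The next lemma collects first-order conditions of the kind used in [1], [10] and [16].

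**Lemma 2.3.** *Let $x=m(\nu)$.*

*(a) $S/E(x)$ is $\nu$-stable.*

*(b) If $D\subsetneq E(x)$, then $\varphi^\nu_{S/D}(x-x_D)>0$.*

*(c) If $u$ is a null vector of a $\nu$-stable set $C$, then $C/E(u)$ is $\nu$-stable.*

*(d) Along the geodesic between two null vectors of $C$, $\varphi^\nu_C$ vanishes and $\langle\cdot,y_C\rangle$ is affine for $\nu$-almost every $y$.*

*Proof.* By (2.3) and (2.5), $R(z,tw,y)=O(t^2|y|)$ for fixed $z$ and $w$. Letting $t\downarrow0$ in (2.7), with $z=x$, gives (a). Doing the same in (2.4), with $z=u$ and with $y_C$ in place of $y$, gives (c). Part (b) follows from (2.7) with $z=x_D$, since $R\geqslant0$. For (d), $\varphi^\nu_C$ is concave and non-positive along the geodesic and is zero at its ends, so it vanishes. An average of concave functions is affine only if almost all of them are. □

## 3 Topologies of the Fréchet means of a general measure

Let $S_\nu$ be the set of splits $e$ with $\nu(y_e>0)>0$. Lemma 2.3(b), with $D$ omitting a single split, shows that $E(m(\nu))\subseteq S_\nu$. In this section, stability refers to a fixed measure $\mu$, and we omit the superscript on $\varphi$.

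Let $C\subseteq S_\mu$ be stable. An *atom* of $C$ is a set that is minimal, under inclusion, among the supports of null vectors of $C$. For an atom $B$, write $\Gamma_C(B)=\Gamma(B)\cap C$ and $[B]=B\cup\Gamma_C(B)$, so that $C/B=C\setminus[B]$.

**Lemma 3.1.** *Let $B$ and $B'$ be distinct atoms of $C$. Then either $[B]\cap[B']=\emptyset$, or $\Gamma_C(B)=B'$ and $\Gamma_C(B')=B$.*

*Proof.* Let $u$ and $u'$ be unit null vectors with supports $B$ and $B'$. First take any null vector $w$ such that $B\cup E(w)$ is a topology. Put $z=u_{E(w)}$ and $v=u-z$. By (2.4), monotonicity and Lemma 2.3(c),

$$0=\varphi_C(u)\leqslant\varphi_C(z)+\varphi_{C/E(z)}(v)\leqslant\varphi_C(z)+\varphi_{C/E(w)}(v)\leqslant0. \tag{3.1}$$

Both terms of the last sum are non-positive, so $\varphi_C(z)=0$. By the minimality of $B$,

$$B\subseteq E(w)\quad\text{or}\quad B\cap E(w)=\emptyset. \tag{3.2}$$

Suppose that $B\cup B'$ is a topology, and take $w=u'$. By (3.2) and the minimality of $B'$, the two atoms are disjoint. Then (3.1) gives $\varphi_C(u)=\varphi_{C/B'}(u)$. Since $C\subseteq S_\mu$, strict monotonicity shows that no split of $C$ lies in both $\Gamma(B)$ and $\Gamma(B')$. Hence $[B]\cap[B']=\emptyset$.

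Suppose instead that $B\cup B'$ is not a topology. Let $w$ be the point at time $t_1$ on the geodesic from $u$ to $u'$. By Lemma 2.3(d), $w$ is zero or null. The set $B\cup E(w)$ is a topology, and $B\cap E(w)=B\setminus A_1\neq B$. So (3.2) gives $A_1=B$. By symmetry, $A'_1=B'$, and the midpoint of the geodesic is the origin. Concavity now gives

$$\langle u,y_C\rangle+\langle u',y_C\rangle\leqslant0\qquad\text{for all } y,$$

with equality $\mu$-almost everywhere. If there were a split $s\in\Gamma_C(B)\setminus B'$, deleting it would strictly increase the left hand side whenever $y_s>0$. The inequality would then be strict on a set of positive measure. Thus $\Gamma_C(B)\subseteq B'=A'_1\subseteq\Gamma_C(B)$. The same argument applies with $B$ and $B'$ exchanged. □

**Theorem 3.2.** *Let $\mu$ be a probability measure on $\boldsymbol T_N$ with finite second moment, whose Fréchet mean lies in a stratum of co-dimension $c$. There is a family of at most $3^c$ topologies, at most $2^c$ of them binary, that contains $E(m(\nu))$ for every $\nu$ sufficiently $W_2$-close to $\mu$ with $S_\nu\subseteq S_\mu$. In particular, almost surely, it contains $E(\hat\xi_n)$ for all sufficiently large $n$.*

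*Proof.* For a stable set $C\subseteq S_\mu$, let $\mathcal R(C)$ be the family of unions $B_1\cup\dots\cup B_l$, $l\geqslant0$, in which each $B_i$ is an atom of $C/(B_1\cup\dots\cup B_{i-1})$. These quotient sets are stable by Lemma 2.3(c). Call $D\in\mathcal R(C)$ *terminal* if $C/D$ has no atom.

We claim that, for any atom $B$ of $C$ and any $D\in\mathcal R(C)$, we have $D\setminus[B]\in\mathcal R(C/B)$ and one of the following holds:

(i) $D\cap[B]=\emptyset$, and $B$ is an atom of $C/D$;

(ii) $D\cap[B]$ is $B$ or $\Gamma_C(B)$, and $C/D=(C/B)/(D\setminus[B])$.

We use induction on the size of $C$. If $D=\emptyset$, then (i) holds. Otherwise $D=B'\cup D'$, where $B'$ is an atom of $C$ and $D'\in\mathcal R(C/B')$. If $B'=B$, or if the second alternative of Lemma 3.1 holds, then $[B']=[B]$ and $C/B'=C/B$, which gives the claim with (ii).

In the remaining case, $[B]\cap[B']=\emptyset$. On $\boldsymbol T(B)$, the function $\varphi_C$ involves only the coordinates of $y$ in $[B]$. So $B$ is an atom of $C/B'$, with the same set $[B]$, and likewise $B'$ is an atom of $C/B$. Since $(C/B')/B=(C/B)/B'$, the claim for $D'$ in $C/B'$ implies the claim for $D$ in $C$.

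Thus $D\mapsto D\setminus[B]$ is an at most three-to-one map from $\mathcal R(C)$ to $\mathcal R(C/B)$. On terminal sets it is at most two-to-one and has terminal values. The largest size of a topology in $C/B$ is smaller than that in $C$. By induction, if no topology in $C$ has more than $c$ members, then $\mathcal R(C)$ has at most $3^c$ members, of which at most $2^c$ are terminal.

Apply this to $C=(S/D_0)\cap S_\mu$, where $D_0=E(m(\mu))$. This set is stable by Lemma 2.3(a). If $D\in\mathcal R(C)$ and $D_0\cup D$ is binary, then $D$ is terminal. For $\nu$ close to $\mu$ with $S_\nu\subseteq S_\mu$, we have $E(m(\nu))=D_0\cup D$ for some $D\subseteq C$. As there are finitely many topologies, it suffices to show that $D\in\mathcal R(C)$ whenever this holds along a sequence $\nu_j\to\mu$.

Suppose that $D'\in\mathcal R(C)$ and $D'\subsetneq D$. By Lemma 2.3(b), any limit point $v$ of the vectors $(m(\nu_j)_{D\setminus D'})^\circ$ has $\varphi_{C/D'}(v)\geqslant0$. So $v$ is null, and $D\setminus D'$ contains an atom of $C/D'$. Starting from $D'=\emptyset$ and adding such atoms, we reach $D$.

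The last assertion follows because, almost surely, $\mu_n\to\mu$ in $W_2$ and $S_{\mu_n}\subseteq S_\mu$. □

Note that both bounds are attained for every $c$, when $N\geqslant2c+1$. Take a tree with $c$ vertices of degree four and all other internal vertices of degree three. Resolve each of the $c$ vertices independently, by one of two chosen splits of unit length with equal probabilities. Then $\boldsymbol T(S_\mu)$ is isometric with the product of an orthant and $\mathbb R^c$, and Fréchet means in it are Euclidean means. All $3^c$ sign patterns occur for nearby measures. Each of the $2^c$ binary ones has limiting probability $2^{-c}$ for the sample mean.

## 4 Fréchet means of a fully supported measure

We now assume that $\mu$ gives positive mass to every non-empty open subset of $\boldsymbol T_N$. An example is the law of a gene tree under the multispecies coalescent. There, with positive probability, all coalescences occur above the root of the species tree, where any topology and any internal edge lengths are possible.

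Stability refers to $\mu$ unless another measure is named, and $D_0=E(m(\mu))$.

**Lemma 4.1.** *A stable polytomy $p$ has at most one unit null vector.*

*Proof.* Let $\gamma$ be the geodesic between distinct unit null vectors $u$ and $u'$. By Lemma 2.3(d), continuity and full support, $\langle\gamma(t),\mathbf 1_s\rangle$ is affine in $t$ for every $s\in p$.

Consider a linear piece of $\gamma$, lying in $\boldsymbol T(B)$ for a topology $B\subseteq p$. By Lemma A.1, some $s\in p$ crosses every member of $B$. On this piece, $\langle\gamma(t),\mathbf 1_s\rangle=-|\gamma(t)|$, which is affine only if the piece is radial. Hence $\gamma$ has its midpoint at the origin, and $\langle u,\mathbf 1_s\rangle+\langle u',\mathbf 1_s\rangle=0$ for all $s\in p$.

If $s$ crosses every member of $E(u)$, this gives $\langle u',\mathbf 1_s\rangle=1$, so $u'=\mathbf 1_s$. By Lemma A.1 there are two such $s$, a contradiction. □

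Call a stable polytomy $p$ *critical* if it has a unit null vector $u_p$, and call $B_p=E(u_p)$ its *block*. We construct a rooted forest $\mathcal F$ as follows. Its roots are the critical polytomies of $D_0$. The children of $p$ are the critical components of $p/B_p$. All the polytomies examined in this construction are stable, by Lemma 2.3(a) and (c).

Write $q\preceq p$ if $q$ is $p$ or an ancestor of $p$, and let the *generation* $k(p)$ be the number of such $q$. A set $I\subseteq\mathcal F$ is *ancestral* if it contains the ancestors of all its members. For such a set, put

$$D(I)=D_0\cup\bigcup_{p\in I}B_p .$$

The blocks are disjoint and $D(\mathcal F)$ is a topology. Let $\partial I$ consist of those $p\notin I$ that are roots or have their parent in $I$. Each member of $\partial I$ is a polytomy of $D(I)$.

**Lemma 4.2.** *For each $\epsilon>0$ there is a $W_2$-neighbourhood of $\mu$ in which the mean $x=m(\nu)$ of every measure $\nu$ has the following properties.*

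*(a) $E(x)=D(I)$ for an ancestral set $I=I(\nu)$.*

*(b) If $p\in I$, then $|x_p^\circ-u_p|<\epsilon$ and $\varphi^\nu_p(x_p^\circ)>0$.*

*(c) If $p\in\partial I$, then $p$ is $\nu$-stable.*

*Proof.* Let $\nu_j\to\mu$ and $x^j=m(\nu_j)$. For large $j$, $E(x^j)\supseteq D_0$, so the other splits of $x^j$ lie in polytomies of $D_0$.

Let $p$ be one of these polytomies, and consider those $j$ with $x^j_p\neq0$. By (2.1) and Lemma 2.3(b), applied with $D=E(x^j)\setminus p$, we have $\varphi^{\nu_j}_p((x^j_p)^\circ)>0$. Every limit point of $(x^j_p)^\circ$ is therefore a null vector of $p$.

If $p$ is not critical, there are thus only finitely many such $j$. If $p$ is critical, then $(x^j_p)^\circ\to u_p$ along them, by Lemma 4.1. For large such $j$, it follows that $B_p\subseteq E(x^j)$, and the other splits of $x^j_p$ lie in components of $p/B_p$.

Repeating the argument for these components gives (a) and (b) after finitely many steps. Part (c) follows from Lemma 2.3(a). □

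Define the *scores*

$$\psi_p(y)=\langle u_p,y_p\rangle,\qquad p\in\mathcal F.$$

They have mean zero under $\mu$. Let $\Sigma$ be their covariance matrix and let $Z\sim N(0,\Sigma)$. The scores are continuous, and $\psi_q(u_p)$ is one if $q=p$ and zero otherwise. By full support, $\Sigma$ is therefore positive definite.

We need two standard facts about the empirical measure $\hat\lambda$ of $n$ *iid* observations from a law $\lambda$. We write $\lambda f$ for $\int f\,d\lambda$. First, $\langle v,y_p\rangle$ is Lipschitz in the finite-dimensional parameter $v$, with constant $2|y|$. Hence ([19], Example 19.7 and Corollary 19.35)

$$\mathbb E\sup_{v\in\boldsymbol T(p),\ |v-u_p|\leqslant\epsilon}\Big|\sqrt n\big(\varphi^{\hat\lambda}_p-\varphi^\lambda_p\big)(v)-\sqrt n(\hat\lambda-\lambda)\psi_p\Big|\leqslant K\epsilon\,\big(\lambda|y|^2\big)^{1/2}, \tag{4.1}$$

where $K$ depends only on $N$. Secondly, if $\lambda_n\to\mu$ in $W_2$, then

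$$W_2(\hat\lambda_n,\mu)\xrightarrow{P}0\qquad\text{and}\qquad\sqrt n(\hat\lambda_n-\lambda_n)\psi\xrightarrow{d}Z. \tag{4.2}$$

To see this, couple each observation optimally with one from $\mu$. Then $\mathbb E\,W_2(\hat\lambda_n,\mu_n)^2\leqslant W_2(\lambda_n,\mu)^2$, and each coordinate of the difference of the two normalised sums has variance at most $4W_2(\lambda_n,\mu)^2$.

Put $Z_n=\sqrt n\,\mu_n\psi$. For $\zeta\in\mathbb R^{\mathcal F}$, let

$$J(\zeta)=\{p\in\mathcal F:\ \zeta_q>0\text{ for all }q\preceq p\}.$$

**Proposition 4.3.** *With probability tending to one, $I(\mu_n)=J(Z_n)$.*

*Proof.* Write $x=\hat\xi_n$. On the event that $p\in I(\mu_n)$, Lemma 4.2(b), the stability of $p$ and (4.1) give

$$0<\sqrt n\,\varphi^{\mu_n}_p(x_p^\circ)\leqslant\sqrt n\big(\varphi^{\mu_n}_p-\varphi^\mu_p\big)(x_p^\circ)=Z_{n,p}+o_P(1). \tag{4.3}$$

If $p\in\partial I(\mu_n)$, then $Z_{n,p}\leqslant0$ by Lemma 4.2(c). The law of $Z_p$ has no atom at zero. So, with probability tending to one, $Z_n$ is positive on $I(\mu_n)$ and non-positive on $\partial I(\mu_n)$. The only ancestral set with this property is $J(Z_n)$. □

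In particular, every topology $D(I)$ has a positive limiting probability, and every spurious edge has limiting probability at most one half.

## 5 Lengths of the spurious edges

Fix $p\in\mathcal F$. If $p$ has parent $P$, put $u^-=u_P$ and $y^-=y_P$. If $p$ is a root, put $u^-=m(\mu)$ and $y^-=y$. Define

$$\delta_p(y)=\sum_{e\in B_p\setminus\Gamma(E(y_p))}u_{p,e}^2\ \max\{a_s(u^-,y^-):\ s\in E(y^-),\ s\sim e\}$$

and

$$\kappa_p=1_{\{p\text{ is a root}\}}+\int\delta_p(y)\,d\mu(y). \tag{5.1}$$

Each split $s$ in the maximum crosses a member of $p$ without belonging to $p$. It therefore crosses a member of $E(u^-)$, so $a_s(u^-,y^-)$ is defined. If $p$ is not a root, Lemma A.2 provides an open top-dimensional orthant on which $\delta_p>0$. Hence $\kappa_p>0$ in all cases. The next lemma shows that $\kappa_p$ is finite, and that it measures the cost of inserting the block $B_p$.

For $z\in\boldsymbol T_N$, put $r(z)=|z_P|$ if $p$ has parent $P$, and $r(z)=1$ if $p$ is a root. Let $\mathcal X_\epsilon$ be the set of pairs $(z,w)$ such that:

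* $|z-m(\mu)|<\epsilon$, and $p$ is a polytomy of $E(z)$;
* $z_q\neq0$ and $|z_q^\circ-u_q|<\epsilon$ for every proper ancestor $q$ of $p$;
* $w\in\boldsymbol T(p)$, $0<|w|<\epsilon\,r(z)$ and $|w^\circ-u_p|<\epsilon$.

**Lemma 5.1.** *For each $y\in\boldsymbol T_N$,*

$$\eta_\epsilon(y)=\sup_{(z,w)\in\mathcal X_\epsilon}\left|\frac{2\,r(z)\,R(z,w,y)}{|w|^2}-\delta_p(y)\right|\longrightarrow0\qquad\text{as }\epsilon\to0.$$

*For small $\epsilon$, both $\eta_\epsilon(y)$ and $\delta_p(y)$ are bounded by a constant multiple of $|y|$.*

*Proof.* We may assume that $y\neq0$. Let $q_1,\dots,q_k=p$ be the line of descent from a root to $p$. Put $q_0=S$, $B_0=D_0$ and $r_0=1$. For $1\leqslant i<k$, put $B_i=B_{q_i}$ and $r_i=|z_{q_i}|$. Thus $r=r(z)=r_{k-1}$. There is a constant $c_0>0$ such that, on $\mathcal X_\epsilon$ for small $\epsilon$,

$$z_f\geqslant c_0r_i\quad(f\in B_i,\ 0\leqslant i<k),\qquad r_i\leqslant\epsilon\,r_{i-1}\quad(1\leqslant i<k).$$

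Let $1\leqslant l\leqslant k$, and suppose that $s\in E(y)\setminus q_l$ crosses a member of $q_l$. Let $i<l$ be the largest index with $s\in q_i$. Since $q_{i+1}$ is a component of $q_i/B_i$, the split $s$ must cross a member of $B_i$. By (2.3),

$$a_s(z,y)\leqslant\frac{|y|}{c_0r_i}\qquad\text{and}\qquad a_s(z-z_{q_l},y)\leqslant\frac{|y|}{c_0r_i}. \tag{5.2}$$

Taking $l=k$ gives $rb_e\leqslant|y|/c_0$ for all $e\in E(w)$. Hence, by (2.5),

$$0\leqslant2rR(z,w,y)/|w|^2\leqslant|y|/c_0. \tag{5.3}$$

In the rest of the proof, $y$ is fixed and limits are taken along an arbitrary sequence of pairs $(z,w)\in\mathcal X_\epsilon$ with $\epsilon\to0$.

We first find the limit of $r\,a_s(z,y)$, where $s\in E(y)\setminus p$ crosses a member of $p$. If $s\notin q_{k-1}$, the limit is zero by (5.2). If $s\in q_{k-1}$, we claim that

$$r\,a_s(z,y)\to a_s(u^-,y^-). \tag{5.4}$$

Suppose that $k\geqslant2$, and put $z'=z-z_P$. By (2.1), $P$ is a polytomy of $E(z')$. Apply (2.5) to $(z',z_P)$, and use (5.2) with $l=k-1$. For every tree $y'$, this gives

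$$0\leqslant\frac{h(z,y')-h(z',y')}{r}-h(z_P^\circ,y'_P)\leqslant\frac{r\,|y'|}{2c_0\,r_{k-2}}\leqslant\frac{\epsilon|y'|}{2c_0}.$$

Let $y'$ agree with $y$ except in the coordinate $y'_s>0$. Since $s\in P$, the term $h(z',y')$ does not depend on $y'_s$. The quotient above is thus a convex differentiable function of $y'_s$, and it converges pointwise to the differentiable function $h(u_P,y'_P)$. The derivatives therefore converge, and Lemma 2.1(d) gives (5.4). When $k=1$, the same argument applies directly to $h(z,y')\to h(m(\mu),y')$.

Put $A=B_p\setminus\Gamma(E(y_p))$. Since $w^\circ\to u_p$, we have shown that

$$\frac r{|w|^2}\sum_{e\in A}b_ew_e^2\to\delta_p(y). \tag{5.5}$$

The other terms in (2.5) are negligible. Those with $e\notin B_p$ have $w_e^2\leqslant\epsilon^2|w|^2$. If $e\in B_p$ crosses some $s\in E(y_p)$, then (2.3) gives

$$\ell_e(w,y_C)\geqslant y_s/|w|>y_s/(\epsilon r),$$

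which eventually exceeds $b_e$. Thus (2.5) and (5.5) give $\limsup 2rR/|w|^2\leqslant\delta_p(y)$. In (2.6) we have $\theta=O(\epsilon^2)$, so $\liminf 2rR/|w|^2\geqslant\delta_p(y)$. The asserted bounds now follow from (5.3). □

**Theorem 5.2.** *Let $\mu$ be a probability measure on $\boldsymbol T_N$ with finite second moment and full support, and let $\hat\xi_n$ be the sample Fréchet mean of $n$ iid trees with law $\mu$. Almost surely, $D_0\subseteq E(\hat\xi_n)\subseteq D(\mathcal F)$ for all sufficiently large $n$. With probability tending to one, for all $p\in\mathcal F$ and $e\in B_p$,*

$$(\hat\xi_n)_e=(1+o_P(1))\ n^{-k(p)/2}\ u_{p,e}\prod_{q\preceq p}\frac{(Z_{n,q})_+}{\kappa_q}, \tag{5.6}$$

*where $\kappa_q\in(0,\infty)$ is given by (5.1). In particular, jointly in $p$ and $e$,*

$$n^{k(p)/2}\,(\hat\xi_n)_e\ \xrightarrow{d}\ u_{p,e}\prod_{q\preceq p}\frac{(Z_q)_+}{\kappa_q},\qquad Z\sim N(0,\Sigma).$$

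*Proof.* The first assertion follows from Lemma 4.2(a). By Proposition 4.3, we may restrict attention to the event $I(\mu_n)=J(Z_n)$. If $p\notin I(\mu_n)$, both sides of (5.6) vanish. So suppose that $p\in I(\mu_n)$, in which case $Z_{n,p}>0$.

Put $x=\hat\xi_n$, $z=x-x_p$ and $r=r(z)$. By Lemma 4.2(b), $|x_p|/|x_q|\to0$ for each proper ancestor $q$ of $p$, since $u_q$ vanishes on $p$. Also $|x_p|\to0$. Define

$$\tau=\frac{\sqrt n\,|x_p|}r,\qquad\tau_0=\frac{Z_{n,p}}{\kappa_p},\qquad w_0=\frac{\tau_0\,r}{\sqrt n}\,u_p .$$

Then $(z,x_p)$ and $(z,w_0)$ both lie in $\mathcal X_{\epsilon_n}$ for some $\epsilon_n\to0$ in probability.

The function $\eta_\epsilon$ decreases as $\epsilon\downarrow0$. The law of large numbers, Lemma 5.1 and dominated convergence therefore give $\mu_n\eta_{\epsilon_n}\to0$ in probability. Moreover, $r=1$ if $p$ is a root and $r\to0$ otherwise, so $r+\mu_n\delta_p\to\kappa_p$. For $w=x_p$ or $w=w_0$, and $t=\sqrt n|w|/r$, equation (2.7) now becomes

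$$\frac nr\{F_{\mu_n}(z+w)-F_{\mu_n}(z)\}=\frac12(\kappa_p+o_P(1))\,t^2-t\sqrt n\,\varphi^{\mu_n}_p(w^\circ).$$

For $w=w_0$, the right hand side is $-\frac12\kappa_p\tau_0^2+o_P(1)$. For $w=x_p$, by (4.3), it is at least

$$\tfrac12(\kappa_p+o_P(1))\tau^2-\tau(\kappa_p\tau_0+o_P(1)).$$

Since $x$ minimises $F_{\mu_n}$, we obtain

$$\tfrac12\kappa_p(\tau-\tau_0)^2\leqslant o_P(1)\,(1+\tau+\tau^2).$$

As $\tau_0$ is bounded in probability, this implies $\tau=\tau_0+o_P(1)$. As the law of $Z_p$ has no atom at zero, it follows that $\tau=(1+o_P(1))\tau_0$.

If $p$ has parent $P$, then $r/|x_P|\to1$, and so

$$|x_p|=(1+o_P(1))\,\frac{Z_{n,p}}{\kappa_p\sqrt n}\,|x_P|.$$

If $p$ is a root, the same holds with $|x_P|$ replaced by one. Multiplying these relations along the line of descent, and using $x_p^\circ\to u_p$, gives (5.6). □

We next show that the forest can be a chain of length $N-2$. For $1\leqslant k\leqslant N-2$, let $e_k$ be the split with part $\{1,\dots,k+1\}$. Put $p_1=S$, $p_{k+1}=p_k/\{e_k\}$ and

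$$\psi_k(y)=\langle\mathbf 1_{e_k},y_{p_k}\rangle=y_{e_k}-|y_{p_k\cap\Gamma(\{e_k\})}|.$$

Each of $p_1,\dots,p_{N-2}$ is a single polytomy, and $p_{N-1}$ is empty.

Suppose that $\mu\psi_k=0$ for all $k$. If $p_{k+1}$ is stable, then (2.4) shows that $\mathbf 1_{e_k}$ is a local maximum of $\varphi^\mu_{p_k}$, with value zero. By concavity, $p_k$ is then stable. By downward induction all the $p_k$ are stable, so $m(\mu)$ is the cone point and $\mathcal F$ is the chain $p_1,\dots,p_{N-2}$.

Such measures exist. The vector $(\psi_j)$ equals the $k$th basis vector at $\mathbf 1_{e_k}$, and equals its negative at $\mathbf 1_s$, where $s$ has part $\{k+1,k+2\}$. A small multiple of any positive density with finite second moment can therefore be balanced by densities concentrated near these points. For the resulting measure, the edge $e_k$ occurs at the scale $n^{-k/2}$.

Note that, when $N=4$, this is the case $\Theta_{ij}=\{0\}$ in the notation of [2], with $i=e_1$ and $j=e_2$. If $\mu$ has a density, the theorem reads

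$$\big(\sqrt n\,(\hat\xi_n)_i,\ n\,(\hat\xi_n)_j\big)\xrightarrow{d}\left((Z_1)_+,\ \frac{(Z_1)_+(Z_2)_+}{\int_{\mathcal U}|y|\,d\mu(y)}\right).$$

Here $\mathcal U$ is the umbral set of the $i$-axis, the union of the six quadrants both of whose splits cross $i$.

## 6 Bootstrap support for the edges of Fréchet means

Given a sample with empirical measure $\hat\nu$, let $\nu^*$ be the empirical measure of $n$ independent draws from $\hat\nu$. Write $P^*$ for probability conditional on the sample. The *bootstrap support* of a split $e$ is

$$\mathrm{BS}_n(e)=P^*\big(e\in E(m(\nu^*))\big).$$

Let $\rho(\nu)$ be the number of polytomies of $E(m(\nu))$.

**Theorem 6.1.** *Let $\mathcal P$ be a $W_2$-compact set of probability measures on $\boldsymbol T_N$, each with finite second moment and full support, and let $0<\alpha<1$.*

*(a) For every split $e$,*

$$\limsup_{n\to\infty}\ \sup_{\nu\in\mathcal P:\ e\notin E(m(\nu))}P_\nu\big(\mathrm{BS}_n(e)\geqslant1-\alpha\big)\leqslant\alpha.$$

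*(b) For all splits simultaneously,*

$$\limsup_{n\to\infty}\ \sup_{\nu\in\mathcal P}\Big\{P_\nu\big(\mathrm{BS}_n(e)\geqslant1-\alpha\text{ for some }e\notin E(m(\nu))\big)-\alpha\rho(\nu)\Big\}\leqslant0.$$

*(c) Under a fixed $\mu\in\mathcal P$, $\mathrm{BS}_n(e)$ tends in probability to one if $e\in D_0$, and to zero if $e\notin D(\mathcal F)$. If $e\in B_p$, then*

$$\mathrm{BS}_n(e)\xrightarrow{d}P\big(Z_q+Z'_q>0\text{ for all }q\preceq p\ \big|\ Z\big),$$

*where $Z'$ is an independent copy of $Z$. When $p$ is a root, this limit is uniform on $[0,1]$, so the bound in (a) is attained.*

*Proof.* For (a) and (b), it suffices to consider an arbitrary sequence $\nu_n\in\mathcal P$ along any subsequence of sample sizes. By compactness, we may assume that $\nu_n\to\mu\in\mathcal P$. We use the forest and scores of this limit $\mu$. By Lemma 4.2, we may also assume that $I(\nu_n)=I$ does not depend on $n$. Put

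$$Z_n=\sqrt n(\hat\nu_n-\nu_n)\psi,\qquad Z_n^*=\sqrt n(\nu_n^*-\hat\nu_n)\psi.$$

Apply (4.2), first to $\nu_n$ and then conditionally to $\hat\nu_n$. This shows that $Z_n\xrightarrow{d}Z$ and that $\nu_n^*\to\mu$ in probability. It also shows that the conditional distribution function of $Z_n^*$ converges uniformly, in probability, to that of $Z$. In particular, Lemma 4.2 applies to $x^*=m(\nu_n^*)$ with probability tending to one. Hence $\mathrm{BS}_n(e)\to0$ in probability for $e\notin D(\mathcal F)$.

Any other split $e\notin E(m(\nu_n))$ lies in a block $B_q$ with $q\notin I$. There is a unique $p\in\partial I$ with $p\preceq q$. Since $I(\nu_n^*)$ is ancestral, $e\in E(x^*)$ implies that $p\in I(\nu_n^*)$.

By Lemma 4.2(c), $p$ is $\nu_n$-stable. On the event that $p\in I(\nu_n^*)$, Lemma 4.2(b) therefore gives

$$0<\sqrt n\big(\varphi_p^{\nu_n^*}-\varphi_p^{\nu_n}\big)\big((x^*_p)^\circ\big)=Z_{n,p}+Z^*_{n,p}+o_P(1). \tag{6.1}$$

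The equality follows from (4.1), applied to $\nu_n$ and conditionally to $\hat\nu_n$. The $o_P(1)$ term refers to the joint law of the sample and the resample.

Let $\Phi$ be the standard normal distribution function, and put $U_{n,p}=\Phi(Z_{n,p}/\Sigma_{pp}^{1/2})$. Taking conditional probabilities in (6.1) gives

$$\max\{\mathrm{BS}_n(e):\ e\in B_q,\ p\preceq q\}\leqslant U_{n,p}+o_P(1).$$

Each $U_{n,p}$ converges in distribution to the uniform law on $[0,1]$, which proves (a). The members of $\partial I$ are distinct polytomies of $E(m(\nu_n))$, so there are at most $\rho(\nu_n)$ of them. A union bound proves (b).

For (c), take $\nu_n=\mu$. The first two assertions follow from Lemma 4.2(a). The proof of Proposition 4.3, with (4.1) used twice as above, shows that $I(\nu_n^*)=J(Z_n+Z_n^*)$ with probability tending to one. The stated limit then follows from the uniform convergence of the conditional distribution function of $Z_n^*$. □

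Note that the hypothesis being tested concerns the population Fréchet mean. The theorem makes no claim that this mean agrees with an underlying species tree.

Some condition on the support is necessary. In $\boldsymbol T_5$, let $e_1,e_2,e_3$ be the splits with parts $\{1,2\},\{3,4\},\{5,0\}$, and let $s_1,s_2,s_3$ be those with parts $\{3,5\},\{0,1\},\{2,4\}$. The only crossings among them are $e_i\sim s_j$ for $i\neq j$. Let $\nu$ give weight $\omega_i$ to the tree $\sqrt2\,\mathbf 1_{e_i}+\mathbf 1_{s_i}$, and let $\mu$ be the case of equal weights. On the orthant of the $e_i$,

$$\varphi_S^\nu(v)=\sum_i\omega_i\Big\{\sqrt2\,v_i-\big(v_j^2+v_k^2\big)^{1/2}\Big\},\qquad\{i,j,k\}=\{1,2,3\}.$$

For $\nu=\mu$, this is non-positive and vanishes only on the ray through $(1,1,1)$. The other maximal orthants of $\boldsymbol T(S_\mu)$ are that of the $s_i$, on which $3\varphi^\mu_S(v)\leqslant-\sum_i v_i$, and those of the pairs $\{e_i,s_i\}$, on which

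$$3\varphi^\mu_S(a\mathbf 1_{e_i}+b\mathbf 1_{s_i})=(\sqrt2-2)a+(1-2\sqrt2)b.$$

Thus $m(\mu)$ is the star tree. For any weights, $\varphi^\nu_S$ vanishes at $(1,1,1)$, where its partial derivatives are $(3\omega_i-1)/\sqrt2$. So $m(\nu)\neq0$ whenever the weights are unequal. By Lemma 2.3(b), the direction of $m(\nu)$ tends to that of $(1,1,1)$ as $\nu\to\mu$. Consequently, all three spurious edges $e_i$ have bootstrap support tending to one in probability.

We note finally that $\mu$ may be mixed with an arbitrarily small multiple of a fully supported measure whose mean is the star tree. The mixture still has the star tree as its mean. Hence $\mathcal P$ cannot be taken to be the set of all fully supported measures.

## Appendix: Polytomies

A topology $D$ is the set of splits given by the internal edges of a unique tree with leaves $0,\dots,N$ (cf. [15]). Removing an internal vertex divides the leaves into *branches*. The splits in $S/D$ are those obtained by choosing a vertex and dividing its branches into two groups, each of at least two branches. Splits at different vertices do not cross. Two splits at the same vertex cross exactly when the corresponding partitions of the branches cross.

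**Lemma A.1.** *If $B$ is a non-empty topology consisting of splits at one vertex, then at least two splits at that vertex cross every member of $B$.*

*Proof.* Extend $B$ to a binary tree whose leaves are the branches at the vertex. A *cherry* of this tree is a pair of leaves with a common neighbour. Each side of each internal edge contains a cherry, and distinct cherries are disjoint.

Colour the branches with two colours so that every cherry receives both. The colour classes form a split that crosses every internal edge. There are at least two cherries, so exchanging the colours within just one of them gives a second such split. □

In particular, two splits at the same vertex either cross or are both crossed by a third. The splits at a vertex therefore form a connected graph, and the polytomies of $D$ correspond to its vertices of degree at least four.

**Lemma A.2.** *Let $P$ be a polytomy of $D$, let $B\subseteq P$ be a non-empty topology, let $p$ be a component of $P/B$, and let $e\in p$. There is a binary topology that contains a split of $P$ crossing $e$, but no split of $p$ crossing $e$.*

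*Proof.* In the tree $D\cup B$, the vertex corresponding to $p$ is an end of some edge $f\in B$. Thus $e$ and $f$ are adjacent in $D\cup B\cup\{e\}$. Refine this to a binary tree in which they remain adjacent.

Five subtrees are attached to the path formed by $f$ and $e$. Let $X_1,X_2$ be the leaf sets of the two at the outer end of $f$, and $X_3,X_4$ those of the two at the outer end of $e$. Replace $e$ and $f$ by the splits with parts $X_1\cup X_3$ and $X_2\cup X_4$.

The result is a binary topology containing $D$, and the two new splits are its only members that cross $e$. They lie in $S/D$ and cross $e$, so they belong to $P$. They also cross $f$, so they do not belong to $p$. □
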